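# Halpern-Mann Iterations with Unconditionally Convergent Perturbations and a Sharp Rademacher-Menshov Inequality for Proximal Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract :** The Halpern-Mann iteration for generalized equilibrium and fixed point problems in a Hilbert space tolerates an absolutely convergent series of errors $e_n$. We show that unconditional convergence is not enough, and we find the weights that make it enough. Let the anchor parameters $\alpha_n$ decrease to $0$ with $\sum\alpha_n=\infty$, and let the other data satisfy the usual conditions. Then strong convergence persists if $\sum\alpha_n^{-1/4}e_n$ converges unconditionally. For a single mapping and angle-bounded data, as in convex minimization, the weight $\log(3/\alpha_n)$ suffices. Neither weight can be replaced by one of smaller order.

We also prove that $N$ proximal steps, started at a minimizer and driven by orthogonal errors, end within $(1/\pi+o(1))\log N\,(\sum\|e_n\|^2)^{1/2}$ of that minimizer. The constant $1/\pi$ is best possible. Without an anchor, orthogonal errors with nonincreasing norms $\nu_n$ preserve weak convergence for all proximal mappings with a fixed point exactly when $\sum\nu_n^2\log^2n<\infty$. For all firmly nonexpansive mappings with a fixed point, the exact condition is $\sum\nu_n^{4/3}<\infty$.

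**Keywords :** fixed point; generalized equilibrium problem; perturbation; proximal mapping; Rademacher-Menshov inequality; unconditional convergence.

**2010 Mathematics Subject Classification :** 47H05; 47H09; 47J25; 42C15.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $\varphi:C\times C\to\mathbb R$ and $A:H\to H$, the generalized equilibrium problem [2] has the solution set
$$EP(\varphi,A)=\{x\in C:\varphi(x,y)+\langle Ax,y-x\rangle\ge0\ \text{ for all }y\in C\}.$$
The fixed point set of a mapping $T$ is written $F(T)$.

The iterations of Mann [3] and Halpern [4] were combined with perturbations by Yao and Shahzad [5] and by Chuang, Lin and Takahashi [6]. For quasi-nonexpansive mappings $T_n:C\to H$, Wattanataweekul [1] then studied the scheme
$$\begin{cases}u_n\in C,\quad \varphi(u_n,y)+\langle Ax_n,y-u_n\rangle+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\ y_n=P_C(\lambda_nx_n+(1-\lambda_n)u_n),\\ x_{n+1}=\alpha_nw_n+\beta_ny_n+\gamma_nT_ny_n.\end{cases}\tag{1.1}$$
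Put $\mathfrak F=\bigcap_nF(T_n)\cap EP(\varphi,A)$. Under the conditions recalled in Section 2, with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, the iterates converge to $P_{\mathfrak F}w$ if $w_n\to w$ [1, Theorem 3.1]. For nonexpansive $T_n$, they converge to $P_{\mathfrak F}0$ if
$$\sum_n\alpha_n\|w_n\|<\infty\tag{1.2}$$
[1, Theorem 3.11].

Condition (1.2) says that the errors $e_n=\alpha_nw_n$ form an absolutely convergent series. In infinite dimensions, unconditional convergence is strictly weaker. For orthogonal errors it means only that $\sum\|e_n\|^2<\infty$. This suggests the following question.

> *Is it enough that $\sum e_n$ converges unconditionally? If not, for which weights $\omega_n$ is it enough that $\sum\omega_ne_n$ does?*

We have not found this question in the literature. Summability of the norms has been the standard hypothesis since Rockafellar [7]; see [8, 9] for inexact Halpern iterations. Bravo, Cominetti and Pavez-Signé [10] estimate residuals under nonsummable errors, but assume summability to obtain convergence of the iterates. Nonsummable errors are also studied in [11]. Cancellation between errors is exploited in stochastic theorems such as [12, 13], through a martingale structure. That structure is absent here: the mapping may be chosen with knowledge of all the errors.

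The model for our answer is the theory of orthogonal series [14]. The Rademacher-Menshov theorem says that $\sum\nu_n^2\log^2n<\infty$ forces almost everywhere convergence of an orthogonal series whose terms have norms $\nu_n$. Tandori showed that this condition is exact for nonincreasing $\nu_n$.

In this paper we prove the following.

- For nonincreasing $\alpha_n$, the weight $\omega_n=\alpha_n^{-1/4}$ is sufficient for (1.1). The weight $\log(3/\alpha_n)$ is sufficient when $T_n\equiv T$, $\varphi$ is 3-cyclically monotone, and $A$ and $\mathrm{Id}-T$ are angle-bounded (Theorem 3.1). Both weights have optimal order for every such sequence $\{\alpha_n\}$ (Theorem 5.2).
- If $x_0$ minimizes a proper lower semicontinuous convex function $f$, the $e_k$ are orthogonal, and $x_k=\operatorname{prox}_f(x_{k-1}+e_k)$, then
$$\|x_N-x_0\|\le\Big(\frac1\pi+o(1)\Big)\log N\,\Big(\sum_{k\le N}\|e_k\|^2\Big)^{1/2}.$$
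The constant is attained by the projection onto one cone (Theorems 4.1 and 4.2). For the positive cone of $L^2$, this is the one-sided Rademacher-Menshov inequality.
- Without an anchor, we determine exactly which nonincreasing norms of orthogonal errors preserve weak convergence for all proximal mappings, and for all firmly nonexpansive mappings, that have a fixed point (Theorem 5.3).

## 2 Preliminaries

We use the inequality
$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle.\tag{2.1}$$
Standard facts on projections, proximal mappings and nonexpansive mappings are taken from [15]. The letter $c$ denotes constants that may change from line to line. Index intervals are intervals of integers, and $e(I)=\sum_{n\in I}e_n$.

As usual, $\varphi(x,x)=0$ and $\varphi(x,y)+\varphi(y,x)\le0$. Moreover, $\varphi$ is upper semicontinuous along segments in its first variable, and convex and lower semicontinuous in its second. For $r>0$ and $x\in H$ there is then a unique $J_rx\in C$ such that
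$$\langle x-J_rx,z-J_rx\rangle\le r\varphi(J_rx,z)\quad\text{for all }z\in C$$
(see [16]). In (1.1) we have $u_n=J_{r_n}(x_n-r_nAx_n)$.

A family $\{T_n\}$ satisfies the *NST-condition* [17] if all weak cluster points of a bounded sequence $\{z_n\}\subset C$ with $z_n-T_nz_n\to0$ lie in $\bigcap_nF(T_n)$. Our standing hypothesis is that of [1].

**(H1)** The mapping $A$ satisfies $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for some $\alpha>0$, and $r_n\in[\underline r,\overline r]\subset(0,2\alpha)$. The $T_n$ are quasi-nonexpansive and satisfy the NST-condition, and $\mathfrak F\ne\varnothing$. The numbers $\alpha_n,\beta_n,\gamma_n,\lambda_n\in[0,1)$ satisfy $\alpha_n+\beta_n+\gamma_n=1$, $\inf\beta_n\gamma_n>0$ and $\sup\lambda_n<1$.

The set $\mathfrak F$ is then closed and convex. We call a mapping $B$ *angle-bounded at $p$* if, for some $L>0$ and all $x,y$ in its domain,
$$\langle Bx-Bp,y-p\rangle\le L\big(\langle Bx-Bp,x-p\rangle+\langle By-Bp,y-p\rangle\big).$$
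This is a one-point version of the condition of Brézis and Browder [18]. The logarithmic weight requires the following additional hypothesis.

**(H2)** $T_n\equiv T$, the mappings $A$ and $\mathrm{Id}-T$ are angle-bounded at every $p\in\mathfrak F$, and $\varphi$ is *3-cyclically monotone*, that is, $\varphi(x,y)+\varphi(y,z)+\varphi(z,x)\le0$ for all $x,y,z\in C$.

Let $\{S_n\}$ be mappings with a common domain containing $p$, and put
$$\Delta_n(x)=\|x-p\|^2-\|S_nx-p\|^2.$$
We say that $\{S_n\}$ has (Q1) at $p$ if the first inequality below holds, and (Q2) if both hold, for some $K\ge1$ and all $m,n,x,y$:
$$\|x-S_nx\|^2\le K\Delta_n(x),\qquad\langle x-S_nx,y-p\rangle\le K\big(\Delta_n(x)+\Delta_m(y)\big).$$

**Lemma 2.1.** *The following assertions hold at a point $p$.*

*(i) Suppose that $\langle B_nx,x-p\rangle\ge\kappa\|B_nx\|^2$ for all $n,x$, and that $\{s_n\}$ lies in a compact subinterval of $(0,2\kappa)$. Then $\{\mathrm{Id}-s_nB_n\}$ has (Q1). It has (Q2) if $B_n\equiv B$ is angle-bounded at $p$.*

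*(ii) Let $\psi$ be a monotone bifunction on a set $D\ni p$, with $\psi(p,\cdot)\ge0$. Suppose that $S_n:H\to D$ satisfies $\langle x-S_nx,z-S_nx\rangle\le r_n\psi(S_nx,z)$ for all $z\in D$, where $r_n\in[\underline r,\overline r]$. Then $\{S_n\}$ has (Q1). It has (Q2) if $\psi$ is 3-cyclically monotone.*

*(iii) Each property is preserved by termwise composition of two sequences, and by passing to $\lambda_n\mathrm{Id}+(1-\lambda_n)S_n$ when $0\le\lambda_n\le\sup_k\lambda_k<1$.*

*Proof.* (i) We have $B_np=0$ and
$$\Delta_n(x)\ge s_n(2-s_n/\kappa)\langle B_nx,x-p\rangle.$$
The coefficient is bounded away from $0$, which gives both assertions.

(ii) Put $u=S_nx$ and $u'=S_my$. Taking $z=p$ gives
$$\langle x-u,u-p\rangle\ge-r_n\psi(u,p)\ge0.$$
Since $\Delta_n(x)=\|x-u\|^2+2\langle x-u,u-p\rangle$, property (Q1) follows. In the 3-cyclic case,
$$\langle x-u,u'-u\rangle\le r_n\psi(u,u')\le-r_n\psi(u',p)\le\frac{r_n}{2r_m}\Delta_m(y).$$
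Now write $y-p=(y-u')+(u'-u)+(u-p)$. The inner product of $x-u$ with the first term is at most $\frac12(\Delta_n(x)+\Delta_m(y))$, and with the last term at most $\frac12\Delta_n(x)$. This proves (Q2).

(iii) For $S_n=S_n''S_n'$ we have $\Delta_n(x)=\Delta_n'(x)+\Delta''_n(S_n'x)$, which gives (Q1). With $x'=S_n'x$ and $y'=S_m'y$,
$$\langle x-S_nx,y-p\rangle=\langle x-x',y-p\rangle+\langle x'-S_n''x',y'-p\rangle+\langle x'-S_n''x',y-y'\rangle.$$
Apply (Q2) to the first two terms and (Q1) to both factors of the third. The sum is at most $2K(\Delta_n(x)+\Delta_m(y))$.

Finally, relaxation multiplies $x-S_nx$ by $1-\lambda_n$. By convexity, the new $\Delta_n$ is at least $1-\lambda_n$ times the old one. □

Put $\theta_n=\gamma_n/(1-\alpha_n)$ and
$$S_n=\big(\mathrm{Id}-\theta_n(\mathrm{Id}-T_n)\big)\circ P_C\circ\big(\lambda_n\mathrm{Id}+(1-\lambda_n)J_{r_n}(\mathrm{Id}-r_nA)\big).\tag{2.2}$$
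Then (1.1) reads $x_{n+1}=\alpha_nw_n+(1-\alpha_n)S_nx_n$.

**Lemma 2.2.** *Assume (H1), and let $p\in\mathfrak F$. The sequence (2.2) has (Q1) at $p$, and it has (Q2) at $p$ if (H2) holds. If $n_k\uparrow\infty$, $z_k\rightharpoonup z$ and $\Delta_{n_k}(z_k)\to0$, then $z\in\mathfrak F$.*

*Proof.* Factor $J_{r_n}(\mathrm{Id}-r_nA)$ as $\mathrm{Id}-r_n(A-Ap)$ followed by $x\mapsto J_{r_n}(x-r_nAp)$. Lemma 2.1(i) applies to the first factor. Lemma 2.1(ii) applies to the second, with $\psi(x,y)=\varphi(x,y)+\langle Ap,y-x\rangle$. It also applies to $P_C$, with $\psi=0$.

Lemma 2.1(i) applies to $B_n=\mathrm{Id}-T_n$ with $\kappa=1/2$, because $\theta_n$ and $1-\theta_n$ are both at least $\beta_n\gamma_n$. Lemma 2.1(iii) now gives the first assertion.

For the last assertion, let $u_k,y_k$ be the intermediate points obtained from $z_k$ at step $n_k$. The quantity $\Delta_{n_k}(z_k)$ is the sum of the corresponding nonnegative quantities for the three factors in (2.2). By (Q1) for these factors,
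$$z_k-u_k\to0,\qquad z_k-y_k\to0,\qquad y_k-T_{n_k}y_k\to0.$$
Insert $p$ at the indices outside $\{n_k\}$. The NST-condition then gives $z\in\bigcap_nF(T_n)$.

By monotonicity, $\varphi(y,u_k)\le\langle Ay,y-u_k\rangle+o(1)$ for each $y\in C$. Hence $\varphi(y,z)\le\langle Ay,y-z\rangle$. Apply this at $y_t=z+t(y-z)$ to get
$$0=\varphi(y_t,y_t)\le t\varphi(y_t,y)+t(1-t)\langle Ay_t,y-z\rangle.$$
Dividing by $t$ and letting $t\downarrow0$ shows that $z\in EP(\varphi,A)$. □

**Remark 2.3.** *(1) The gradient of a differentiable convex function $g$ is angle-bounded at every $p$. Indeed, after subtracting an affine function we may assume $g\ge g(p)=0$, and then*
$$\langle\nabla g(x),y-x\rangle\le g(y)\le\langle\nabla g(y),y-p\rangle.$$
*Bifunctions of the form $g(y)-g(x)$ are 3-cyclically monotone.*

*(2) Let $T$ be a finite product of proximal mappings, for instance projections, with a common fixed point. By Lemma 2.1(ii) and (iii), it has (Q2) at each $p\in F(T)$. Since $\Delta(x)\le2\langle x-Tx,x-p\rangle$, the mapping $\mathrm{Id}-T$ is angle-bounded at $p$.*

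*(3) Let $J$ be firmly nonexpansive with a fixed point. Taking $C=H$, $\varphi=0$, $A=0$, $T_n=2J-\mathrm{Id}$ and $\beta_n=\gamma_n$ gives $S_n=J$. If $J$ is a proximal mapping, then (H2) holds, because $\mathrm{Id}-J$ is the gradient of a Moreau envelope.*

Our arguments treat deterministic and random errors together. Let $\omega=\{\omega_n\}$ be positive numbers. We call square-integrable $H$-valued random variables $\{e_n\}$ *$\omega$-admissible* if there are $\mu_n>0$ with $\sum\mu_n<\infty$ such that
$$\mathbb E\|e(I)\|^2\le\sum_{n\in I}\mu_n\omega_n^{-2}\quad\text{for every finite interval }I.\tag{2.3}$$
For deterministic errors, the words "almost surely" below can be deleted.

**Lemma 2.4.** *A sequence $\{e_n\}$ is $\omega$-admissible in either of the following cases:*

*(i) it is deterministic and $\sum\omega_ne_n$ converges unconditionally;*

*(ii) $\mathbb E\langle e_m,e_n\rangle=0$ for $m\ne n$, and $\sum\omega_n^2\mathbb E\|e_n\|^2<\infty$.*

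*Proof.* Case (ii) is immediate. For (i) we use the little Grothendieck theorem together with Pietsch's domination theorem [19]: for every bounded linear operator $U:c_0\to H$ there is a summable sequence $\mu_n\ge0$ with $\|Ut\|^2\le\sum\mu_nt_n^2$ for all $t\in c_0$. Apply this to $Ut=\sum t_n\omega_ne_n$, with $t_n=1/\omega_n$ on $I$ and $t_n=0$ elsewhere. □

For a sequence $u=\{u_n\}_{n\in\mathbb Z}$ in $H$, define the shift-invariant quantity
$$[u]=\max\Big\{\sup_n\|u_n\|,\ \sup_{h\ge1}\Big(\frac1h\sum_n\|u_{n+h}-u_n\|^2\Big)^{1/2}\Big\}.$$
For an interval $G$ with $2^j$ elements, put
$$\eta(G)^2=(j+1)\sum_I\|e(I)\|^2,$$
where $I$ runs over the dyadic subintervals of $G$, including $G$ and the singletons.

**Lemma 2.5.** *For every subinterval $G'\subset G$ we have $\big|\sum_{n\in G'}\langle e_n,u_n\rangle\big|\le2\eta(G)[u]$.*

*Proof.* Let $u'$ equal $u$ on $G'$ and $0$ elsewhere. There are at most $2h$ indices $n$ for which exactly one of $n,n+h$ lies in $G'$. Hence $[u']\le\sqrt3\,[u]$.

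Let $u'_I$ be the mean of $u'$ over $I$, and let $I^-,I^+$ be the two halves of $I$. The Haar expansion is
$$\sum_{n\in G}\langle e_n,u_n'\rangle=\langle e(G),u'_G\rangle+\frac12\sum_{|I|\ge2}\langle e(I^+)-e(I^-),u'_{I^+}-u'_{I^-}\rangle.$$
If $|I|=2h$, then
$$\|u'_{I^+}-u'_{I^-}\|^2\le\frac1h\sum_{n\in I^-}\|u'_{n+h}-u'_n\|^2.$$
These squares therefore add up to at most $[u']^2$ at each of the $j$ scales. By Cauchy-Schwarz, the whole expansion has absolute value at most $\eta(G)[u']$. □

The next lemma is the main nonlinear estimate. Under (Q2), it bounds the quadratic variation of a perturbed trajectory at every scale, with a constant independent of the scale.

**Lemma 2.6.** *Let $S_n:H\to H$ have (Q2) at $p$. Suppose that $x_{n+1}=S_nx_n+e_n+b_n$ for $n\in[l,k)\subset G$. Put $\delta_n=\Delta_n(x_n)$ and*
$$\delta'=(k-l)\delta_l+\sum_{n=l}^{k-1}\delta_n,\qquad b'=\sum_{n=l}^{k-1}\|b_n\|.$$
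*Let $z_n=x_n-x_l$ for $l\le n\le k$, extended constantly on both sides. Then*
$$[z]\le8\eta(G)+4b'+2\sqrt{K\delta'}.$$

*Proof.* The sequence $z$ has finitely many jumps, so $[z]<\infty$. Put $g_n=e_n+b_n$. For $l\le i\le n<k$, property (Q2) gives
$$\begin{aligned}\|S_nx_n-x_i\|^2&=\|x_n-x_i\|^2-\delta_n+2\langle x_n-S_nx_n,x_i-p\rangle\\&\le\|x_n-x_i\|^2+2K(\delta_n+\delta_i).\end{aligned}$$
Set $\delta_i=\delta_l$ for $i<l$. Using (2.1) and summing over $n$, we obtain for all $i\in\mathbb Z$ and $h\ge1$
$$\|z_{i+h}-z_i\|^2\le\sum_{n\in[i,i+h)\cap[l,k)}\big(2\langle g_n,z_{n+1}-z_i\rangle+2K(\delta_n+\delta_i)\big).\tag{2.4}$$

Put $Y=2\eta(G)+b'$. By Lemma 2.5 and shift invariance, $|\sum_{n\in G'}\langle g_n,z_{n+q}\rangle|\le Y[z]$ for every interval $G'\subset[l,k)$ and every $q\in\mathbb Z$. Taking $i=l$ in (2.4) gives
$$\sup_n\|z_n\|^2\le2Y[z]+2K\delta'.$$
Summing (2.4) over $i$ and writing $i=n-s$ gives
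$$\begin{aligned}\frac1h\sum_i\|z_{i+h}-z_i\|^2&\le\frac1h\sum_{s=0}^{h-1}\sum_{n=l}^{k-1}\big(2\langle g_n,z_{n+1}-z_{n-s}\rangle+2K(\delta_n+\delta_{n-s})\big)\\&\le4Y[z]+4K\delta'.\end{aligned}$$
Thus $[z]^2\le4Y[z]+4K\delta'$, which implies the assertion. □

**Lemma 2.7.** *Let $\{e_n\}$ satisfy (2.3), and let $W\subset\mathbb N$ be a finite or infinite interval with first element $m$. Assume one of the following:*

*(a) $\omega_n$ is nondecreasing on $W$, and $\sum_{n\in W}\omega_n^{-4}\le2$;*

*(b) $\omega_n\ge\log(n-m+2)$ on $W$.*

*Then there is a random variable $\varepsilon_W\ge0$, depending only on $e,\omega,\mu$ and $W$, with $\mathbb E\varepsilon_W^2\le c\sum_{n\in W}\mu_n$ for an absolute constant $c$, and with the following property.*

*Let $S_n:H\to H$ have (Q1) at $p$ in case (a), and (Q2) at $p$ in case (b). If $x_{n+1}=S_nx_n+e_n+b_n$ on $[m,k)\subset W$, then*
$$\Big|\sum_{n=m}^{k-1}\langle e_n,x_{n+1}-p\rangle\Big|\le c_K\,\varepsilon_W\big(R+\sqrt\delta+b+\varepsilon_W\big).\tag{2.5}$$
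*Here $c_K$ depends only on $K$, and*
$$R=\max_{m\le n\le k}\|x_n-p\|,\qquad\delta=\sum_{n=m}^{k-1}\Delta_n(x_n),\qquad b=\sum_{n=m}^{k-1}\|b_n\|.$$

*Proof.* Put $\mu(I)=\sum_{n\in I\cap W}\mu_n$ and $\mu=\mu(W)$.

(a) We split the errors into an absolutely summable part and a difference. Auxiliary sequences of this kind are familiar in stochastic approximation; compare [12].

Put $t_n=1/\omega_n$ and $v(I)=\sum_{n\in I}t_n^2\mu_n$. Divide $W$ into consecutive blocks as follows. A block that starts at $l$ ends at the first $n$ with $v([l,n])\ge\mu t_n^4$. The last block may fail to reach such an end.

Let $s_m=0$. For $n$ in the block starting at $l$, define
$$(a_n,s_{n+1})=\begin{cases}(e([l,n]),\,0)&\text{if the block ends at }n,\\(0,\,e([l,n]))&\text{otherwise.}\end{cases}$$
Then $e_n=a_n+s_{n+1}-s_n$ and $\mathbb E\sum\|s_n\|^2\le\mu\sum t_n^4\le2\mu$.

Consider a completed block $I=[l,n]$. If $t_n\ge t_l/2$, then
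$$v(I)^{1/2}\le\frac{v(I)}{\mu^{1/2}t_n^2}\le\frac{4\mu(I)}{\mu^{1/2}}.$$
For every other completed block, $v(I)^{1/2}\le t_l\mu^{1/2}$, and $t_l$ at least halves from one such block to the next. Since $t_m\le2^{1/4}$, we get $\sum_Iv(I)^{1/2}\le7\mu^{1/2}$. By Minkowski's inequality,
$$\varepsilon_W=\sum\|a_n\|+\Big(\sum\|s_n\|^2\Big)^{1/2}$$
satisfies the required moment bound.

Summation by parts turns the sum in (2.5) into
$$\sum_{n=m}^{k-1}\langle a_n,x_{n+1}-p\rangle+\langle s_k,x_k-p\rangle-\sum_{n=m}^{k-1}\langle s_n,x_{n+1}-x_n\rangle.$$
We have $(\sum_W\|e_n\|^2)^{1/2}\le2\varepsilon_W$. Hence, by (Q1),
$$\Big(\sum_{n=m}^{k-1}\|x_{n+1}-x_n\|^2\Big)^{1/2}\le\sqrt{K\delta}+2\varepsilon_W+b.$$
Cauchy-Schwarz now gives (2.5).

(b) Renumber so that $m=1$, and set $e_n=0$ outside $W$. Put $L_j=[2^j,2^{j+1})$ for $j\ge0$. For $j\ge1$, let $G_j$ be the interval of $2^{j+1}$ elements starting at $2^{j-1}$. It contains $L_{j-1}\cup L_j$, and each integer lies in at most three of the $G_j$. Define
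$$\varepsilon_W=\sum_{j\ge0}\|e(L_j)\|+\Big(\sum_{j\ge1}\eta(G_j)^2\Big)^{1/2}.$$
By (2.3),
$$\mathbb E\|e(L_j)\|^2\le\frac{c\,\mu(L_j)}{(j+1)^2},\qquad\mathbb E\eta(G_j)^2\le c\,\mu(G_j).$$
The moment bound follows by Minkowski's inequality and Cauchy-Schwarz.

Let $j\ge1$ satisfy $2^j<k$, and put $L_j'=L_j\cap[1,k)$. Let $\delta^{(j)}$ and $b^{(j)}$ be the parts of $\delta$ and $b$ that come from $L_{j-1}\cup L_j'$. Choose $l\in L_{j-1}$ minimizing $\Delta_l(x_l)$, and apply Lemma 2.6 on $[l,\min\{k,2^{j+1}\})$. This interval has at most $3|L_{j-1}|$ elements, so $\delta'\le4\delta^{(j)}$.

Writing $x_{n+1}-p=z_{n+1}+(x_l-p)$ and using Lemma 2.5, we obtain
$$\Big|\sum_{n\in L_j'}\langle e_n,x_{n+1}-p\rangle\Big|\le c_K\eta(G_j)\Big(\eta(G_j)+b^{(j)}+\sqrt{\delta^{(j)}}\Big)+R\|e(L_j')\|.$$
We have $L_j'=L_j$ except possibly for the last $j$. For that $j$, Lemma 2.5 with constant $u$ gives $\|e(L'_j)\|\le2\eta(G_j)$. The index $n=1$ contributes at most $R\|e(L_0)\|$. Since $\sum_j\delta^{(j)}\le2\delta$ and $\sum_jb^{(j)}\le2b$, summing over $j$ and using Cauchy-Schwarz proves (2.5). □

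## 3 Halpern-Mann Iterations with Unconditionally Convergent Perturbations

We now give the positive answer to our question. The two kinds of perturbation allowed in [1] may be present at the same time.

**Theorem 3.1.** *Assume (H1), with $\alpha_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Let $x_1\in H$, and let the sequences be generated by (1.1). Suppose that $w_n=w_n'+w_n''+v_n$, where*
$$w_n'\to w,\qquad\sum\alpha_n\|w_n''\|<\infty,\qquad\{\alpha_nv_n\}\text{ is }\omega\text{-admissible}.$$
*Assume one of the following:*

*(i) $\{\alpha_n\}$ is nonincreasing and $\omega_n=\alpha_n^{-1/4}$;*

*(ii) (H2) holds, $\{\alpha_n\}$ is nonincreasing, and $\omega_n=\log(3/\alpha_n)$;*

*(iii) (H2) holds and $\omega_n=\log(n+1)$.*

*Then $\{x_n\}$, $\{y_n\}$ and $\{u_n\}$ converge strongly to $P_{\mathfrak F}w$ almost surely.*

*Proof.* Put
$$p=P_{\mathfrak F}w,\quad a_n=\|x_n-p\|^2,\quad\delta_n=\Delta_n(x_n),\quad e_n=\alpha_nv_n,\quad e_n'=\alpha_n(w_n'-w+w_n'').$$
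Divide $\mathbb N$ into consecutive intervals $W_i=[m_i,m_{i+1})$ with $1\le\sum_{W_i}\alpha_n\le2$.

Lemma 2.7 applies on each $W_i$. In case (i), condition (a) holds. In case (iii), condition (b) holds. In case (ii), $(n-m_i+1)\alpha_n\le2$ on $W_i$, so condition (b) holds again.

Since $\sum_i\mathbb E\varepsilon_{W_i}^2<\infty$ and $\sum_n\mathbb E\|e_n\|^2<\infty$, almost surely
$$\xi_i:=\varepsilon_{W_i}+\sum_{n\in W_i}\|e_n'\|\to0\quad\text{and}\quad e_n\to0.$$
Fix such an outcome. We consider only $i$ so large that $\xi_i\le1$ and $\alpha_n\le1/2$ on $W_i$. By (2.1),
$$a_{n+1}\le(1-\alpha_n)a_n+q_n+2\langle e_n+e_n',x_{n+1}-p\rangle,\tag{3.1}$$
where $q_n=2\alpha_n\langle w-p,x_{n+1}-p\rangle-\delta_n/2$.

**Step 1:** We estimate the iterates on one interval. Put
$$X_i=\max_{m_i\le n\le m_{i+1}}\|x_n-p\|+\Big(\sum_{n\in W_i}\delta_n\Big)^{1/2},$$
$$Z_i=\max_{m_i<k\le m_{i+1}}\Big|\sum_{n=m_i}^{k-1}\langle e_n+e_n',x_{n+1}-p\rangle\Big|.$$
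We have $x_{n+1}=S_nx_n+e_n+b_n$ with $b_n=\alpha_n(w-S_nx_n)+e_n'$, and $\sum_{W_i}\|b_n\|\le c(1+X_i)$. Lemmas 2.2 and 2.7 therefore give
$$Z_i\le c\,\xi_i(1+X_i).\tag{3.2}$$
Summing (3.1) gives, for $m_i\le k\le m_{i+1}$,
$$a_k+\frac12\sum_{n=m_i}^{k-1}\delta_n\le a_{m_i}+4\|w-p\|X_i+2Z_i.$$
Hence $X_i^2\le c(a_{m_i}+X_i+1)$, and so
$$X_i\le c(1+a_{m_i})^{1/2}.\tag{3.3}$$

**Step 2:** We prove that $\{x_n\}$ is bounded. For $n\in W_i$, put $\Pi_n=\prod_{n<k<m_{i+1}}(1-\alpha_k)$. These numbers increase with $n$, lie in $(0,1]$, and satisfy $\sum_{W_i}\Pi_n\alpha_n\le1$. Also $\prod_{W_i}(1-\alpha_n)\le1/2$. Iterating (3.1) and summing its last term by parts, we get
$$a_{m_{i+1}}\le\frac12a_{m_i}+\sum_{n\in W_i}\Pi_nq_n+4Z_i.\tag{3.4}$$
By (3.2) and (3.3), the right side is at most $\frac12a_{m_i}+c(1+a_{m_i})^{1/2}$. Thus $\{a_{m_i}\}$ and $\{X_i\}$ are bounded. It follows that $\{x_n\}$ is bounded, $b_n\to0$ and $Z_i\to0$.

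**Step 3:** We prove that, for each $\zeta>0$, $q_n\le\zeta\alpha_n$ for all large $n$. Suppose that this fails along a subsequence. Along it,
$$\delta_n\le c\alpha_n\to0\quad\text{and}\quad2\langle w-p,x_{n+1}-p\rangle>\zeta.$$
By (Q1), also $x_{n+1}-x_n\to0$ along the subsequence. Lemma 2.2 then provides a weak cluster point $z\in\mathfrak F$ with $2\langle w-p,z-p\rangle\ge\zeta$. This contradicts $p=P_{\mathfrak F}w$.

**Step 4:** We conclude. By (3.4) and Step 3, $\limsup_ia_{m_i}\le2\zeta$ for every $\zeta>0$. Hence $a_{m_i}\to0$. For large $i$ and $k\in W_i$, (3.1) gives
$$a_k\le a_{m_i}+2\zeta+2Z_i.$$
Therefore $x_n\to p$. Finally, $\|u_n-p\|$ and $\|y_n-p\|$ are at most $\|x_n-p\|$. □

Lemma 2.4 gives the following consequence for the minimum-norm problem.

**Corollary 3.2.** *Assume (H1), and let $\{\alpha_n\}$ be positive and nonincreasing, with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. If $\sum\alpha_n^{3/4}w_n$ converges unconditionally, then (1.1) converges strongly to the minimum-norm element of $\mathfrak F$. Under (H2), it suffices that $\sum\alpha_n\log(3/\alpha_n)\,w_n$ converges unconditionally.*

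**Remark 3.3.** *Let $\alpha_n=1/(n+1)$, and let the $w_n$ be orthogonal with $\|w_n\|=O(n^s)$. Corollary 3.2 applies for $s<1/4$, and under (H2) for $s<1/2$. Neither of the perturbation conditions in [1] covers even an orthonormal sequence.*

*The Mann averaging step cannot be omitted. Let $T$ be the right shift on $\ell^2$, with standard basis $\{\mathbf 1_n\}$. If $x_1=\mathbf 1_1$ and $w_n=\mathbf 1_{n+1}$, then $x_{n+1}=\alpha_nw_n+(1-\alpha_n)Tx_n$ gives $x_n=\mathbf 1_n$.*

The same estimates apply when there is no anchor.

**Theorem 3.4.** *Assume (H1) with $\alpha_n\equiv0$. Let $x_{n+1}=S_nx_n+e_n$, where $S_n$ is given by (2.2) and $\{e_n\}$ is $\omega$-admissible. Assume one of the following:*

*(i) $\{\omega_n\}$ is nondecreasing and $\sum\omega_n^{-4}<\infty$;*

*(ii) (H2) holds and $\omega_n=\log(n+1)$.*

*Then $\{x_n\}$ converges weakly to a point of $\mathfrak F$ almost surely.*

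*Proof.* Choose $m_i\uparrow\infty$ so that Lemma 2.7 applies to $W_i=[m_i,\infty)$ and $\sum_i\sum_{n\ge m_i}\mu_n<\infty$. Almost surely, all the $\varepsilon_{W_i}$ are finite and tend to $0$. Fix such an outcome, and let $p\in\mathfrak F$. With $a_n$ and $\delta_n$ defined as before,
$$a_{n+1}\le a_n-\delta_n+2\langle e_n,x_{n+1}-p\rangle.\tag{3.5}$$

Let $R$ and $\delta$ be the quantities in (2.5) for $[m_1,k)$. Summing (3.5) gives
$$\max\{R^2,\delta\}\le a_{m_1}+2c_K\varepsilon_{W_1}(R+\sqrt\delta+\varepsilon_{W_1}).$$
Thus $R$ and $\delta$ are bounded independently of $k$.

Applying (2.5) on each $W_i$ now shows that $\sum\langle e_n,x_{n+1}-p\rangle$ satisfies the Cauchy criterion. By (3.5), $\lim\|x_n-p\|$ exists. Since $\delta_n\to0$, Lemma 2.2 puts all weak cluster points in $\mathfrak F$. Opial's lemma completes the proof. □

For $H=\mathbb R$ and $S_n=\mathrm{Id}$, case (ii) is the classical Rademacher-Menshov theorem.

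## 4 A Rademacher-Menshov Inequality for Proximal Mappings

For proximal mappings we can find the asymptotically best constant. Step 1 below compares each iterate with an average of its predecessors, an idea used in other settings by Zames and Falb [20] and by Shamir and Zhang [21]. Norms of complex combinations are taken in the complexification of $H$.

**Theorem 4.1.** *Let $f:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and let $x_0$ minimize $f$. Let $N\ge2$ and $x_k=\operatorname{prox}_f(x_{k-1}+e_k)$ for $1\le k\le N$. Then*
$$\|x_N-x_0\|\le\Big(\frac1\pi\log N+c\sqrt{\log N}\Big)\,\sigma,\qquad\sigma=\max_{|z|=1}\Big\|\sum_{k=1}^Nz^ke_k\Big\|,$$
*where $c$ is an absolute constant. If the $e_k$ are orthogonal, then $\sigma^2=\sum\|e_k\|^2$.*

*Proof.* The last assertion is clear, and so is the case $\sigma=0$. By translation and scaling, assume $x_0=0$, $f(0)=0$ and $\sigma=1$.

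Put $d_k=x_k-x_{k-1}$ for $1\le k\le N$. Set $d_k=e_k=0$ for all other $k$, and $x_k=0$ for $k<0$. Let $D(z)=\sum d_kz^k$. Integrals with respect to $dm$ are taken over the unit circle, with normalized measure.

**Step 1:** We derive a family of quadratic inequalities. For $0\le r<1$, put $y_k=\sum_{j\ge0}r^jd_{k-j}$. For $k\le N$,
$$y_k=x_k-(1-r)\sum_{j\ge1}r^{j-1}x_{k-j},$$
so $y_k$ is $x_k$ minus a convex combination of earlier iterates. Since $e_k-d_k\in\partial f(x_k)$ for $1\le k\le N$,
$$\langle e_k-d_k,y_k\rangle\ge f(x_k)-(1-r)\sum_{j\ge1}r^{j-1}f(x_{k-j}).$$
The right sides have a nonnegative sum over $1\le k\le N$, because $f\ge0=f(0)$. Therefore
$$\sum\langle d_k,y_k\rangle\le\sum\langle e_k,y_k\rangle.$$
For $r=0$, this gives
$$\int\|D\|^2dm=\sum\|d_k\|^2\le1.\tag{4.1}$$
In general, Parseval's identity gives
$$\int\|D\|^2\,\frac{1-r^2}{|1-rz|^2}\,dm\le2\int\|D\|^2\operatorname{Re}\frac1{1-rz}\,dm\le2\int\frac{\|D\|}{|1-rz|}\,dm.\tag{4.2}$$

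**Step 2:** We turn (4.2) into a scalar integral inequality. For $0<r<1$, put $a=(1-r)/(2\sqrt r)$ and $s=|1-z|/2$. Then
$$|1-rz|^2=4r(a^2+s^2),\qquad r^{-1/2}=a+\sqrt{1+a^2}\le1+2a.$$
The Poisson kernel on the left of (4.2) becomes
$$P_a=\frac{a\sqrt{1+a^2}}{a^2+s^2},\qquad\int P_a\,dm=1.$$
Define $\Phi(a)=(\int\|D\|^2P_a\,dm)^{1/2}$. The substitution $b^2=u^2+a^2$ gives
$$\frac1{\sqrt{a^2+s^2}}=\frac2\pi\int_0^\infty\frac{du}{u^2+a^2+s^2}=\frac2\pi\int_a^\infty\frac{P_b\,db}{\sqrt{1+b^2}\sqrt{b^2-a^2}}.$$
Since $\int\|D\|P_b\,dm\le\Phi(b)$, inequality (4.2) implies
$$\Phi(a)^2\le(1+2a)\frac2\pi\int_a^\infty\frac{\Phi(b)\,db}{\sqrt{1+b^2}\sqrt{b^2-a^2}}.\tag{4.3}$$

**Step 3:** We solve (4.3). Fix $\kappa\ge1$, and put
$$M=\sup_{t\ge0}\frac{\Phi(\exp(-t))}{t+\kappa}.$$
This is finite, because $\Phi\le\max_{|z|=1}\|D(z)\|$. Let $a=\exp(-t)\le1$.

For $b\ge1$ we have $P_b\le\sqrt2$, and so $\Phi(b)\le2$ by (4.1). The part $b\ge1$ of the integral in (4.3) is therefore at most
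$$2\int_1^\infty\frac{db}{b\sqrt{b^2-1}}=\pi.$$
With $b=\exp(-\tau)$, the remaining part is at most
$$M\int_0^t\frac{(\tau+\kappa)\,d\tau}{\sqrt{1-\exp(-2(t-\tau))}}\le M\Big(\frac{t(t+2\kappa)}2+t+\kappa\Big).$$
Here we used $\int_0^\infty\big((1-\exp(-2v))^{-1/2}-1\big)\,dv=\log2<1$.

Since $2at\le1$ and $1+2a\le3$, it follows that
$$\Phi(a)^2\le\frac M\pi\big((t+\kappa)^2+8(t+\kappa)\big)+6.$$
Dividing by $(t+\kappa)^2$ and taking the supremum gives
$$M^2\le\frac M\pi\Big(1+\frac8\kappa\Big)+\frac6{\kappa^2}.$$
Hence $M\le1/\pi+6/\kappa$. For a given $t\ge1$, the choice $\kappa=\sqrt t$ yields
$$\Phi(\exp(-t))\le\frac t\pi+13\sqrt t.\tag{4.4}$$

**Step 4:** We recover $x_N$. Since $d_k=y_k-ry_{k-1}$, and $y_k=r^{k-N}y_N$ for $k\ge N$, we have
$$x_N=y_N+(1-r)\sum_{k=1}^{N-1}y_k,\qquad\Phi(a)^2=\|y_N\|^2+(1-r^2)\sum_{k=1}^{N-1}\|y_k\|^2.$$
Cauchy-Schwarz and $(1-r)/(1+r)\le a$ give
$$\|x_N\|^2\le(1+Na)\Phi(a)^2.$$
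For $N\ge3$, take $a=1/(N\log N)$ and apply (4.4). For $N=2$, use (4.1). □

**Theorem 4.2.** *Let $\{e_k\}$ be the standard basis of $\ell^2(\mathbb Z)$. There is a closed convex cone $C_0$ such that the sequence $\xi_0=0$, $\xi_k=P_{C_0}(\xi_{k-1}+e_k)$ satisfies*
$$\|\xi_N\|=\Big(\frac1\pi\log N+O(1)\Big)\sqrt N.$$
*Hence the constant $1/\pi$ in Theorem 4.1 is best possible.*

*Proof.* We use a conformal map of the disk onto the interior of a parabola, known from the theory of uniformly convex functions [22]:
$$\Psi(z)=\frac12+\frac1{\pi^2}\log^2\frac{1+\sqrt z}{1-\sqrt z}=a_0+2\sum_{m\ge1}a_mz^m.$$
Squaring the series of the logarithm gives $a_0=1/2$ and
$$a_m=\frac2{\pi^2m}\sum_{j=0}^{m-1}\frac1{2j+1}=\frac{\log m+O(1)}{\pi^2m}.$$
These coefficients are positive and square-summable.

For $z=\exp(i\theta)$ with $0<\theta<\pi$, the logarithm equals $\log\cot(\theta/4)+i\pi/2$. Together with conjugate symmetry, this shows that
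$$\operatorname{Re}\Psi=\tfrac14+(\operatorname{Im}\Psi)^2\quad\text{almost everywhere on the circle.}$$

Define
$$d_k=a_0e_k+\sum_{m\ge1}a_m(e_{k+m}-e_{k-m}).$$
The Fourier series of $d_0$ is $\frac12+i\operatorname{Im}\Psi$. Its squared modulus is $\operatorname{Re}\Psi=\sum_{m\in\mathbb Z}a_{|m|}z^m$. Hence $\langle d_k,d_j\rangle=a_{|k-j|}$, and
$$\langle e_k-d_k,d_j\rangle=\begin{cases}0,&j\le k,\\-2a_{j-k},&j>k.\end{cases}$$

Put $\xi_k=d_1+\dots+d_k$, and let $C_0$ be the closed convex cone generated by these vectors. The vector $\xi_{k-1}+e_k-\xi_k=e_k-d_k$ is orthogonal to $\xi_k$ and has nonpositive inner product with every $\xi_j$. Thus $\xi_k=P_{C_0}(\xi_{k-1}+e_k)$. Finally,
$$\|\xi_N\|^2=\sum_{|m|<N}(N-|m|)a_{|m|}=\frac N{\pi^2}\log^2N+O(N\log N).\qquad\square$$

**Remark 4.3.** *(1) For the cone of nonnegative functions in $L^2$, the iteration is Lindley's recursion [23]. Started at $0$, it gives the pointwise formula*
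$$x_N=\max_{0\le l\le N}\sum_{k=l+1}^Ne_k.$$
*Theorem 4.1 then becomes the one-sided Rademacher-Menshov inequality, with the terms in reverse order. We claim no novelty for this cone. The order $\log N$ is classical [14], numerical constants are discussed in [24], and the upper bound with $1/\pi$ follows from the Schur multiplier norm of triangular truncation [25]. What Theorem 4.1 adds is that the same constant serves for every closed convex set and every proximal mapping.*

*(2) For general convex sets, the iterates are not controlled by the largest partial sum. Project onto the planar cone bounded by the rays through $(\pm\sin\beta,\cos\beta)$, with $0<\beta<\pi/4$, and let $e_k=((-1)^k,0)$. Starting at $0$, we get $\|x_k\|=\|x_{k-1}\|\cos2\beta+\sin\beta$. For $\beta=N^{-1/2}$, the norm $\|x_N\|$ has order $\sqrt N$, although all partial sums have norm at most $1$.*

*(3) We do not know the exact order of the second term in Theorem 4.1.*

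## 5 Optimality of the Weights

The examples in this section are deterministic, have orthogonal errors, and are instances of (1.1) through Remark 2.3(3). They live in an infinite-dimensional separable Hilbert space.

The cone $C_0$ will show that the logarithm is needed. For the power weight, we turn a unit vector slowly through new directions and extend the resulting mapping by Kirszbraun's theorem, in the spirit of Genel and Lindenstrauss [26].

**Lemma 5.1.** *There is an absolute constant $c_*$ with the following property. Let $h_n\in(0,1]$ be nonincreasing, let $\alpha_n\in[0,1)$ and $\rho_n\ge0$, and suppose that*
$$\nu_n\ge c_*h_n^{-1/2}\big(|\rho_{n+1}-\rho_n|+\rho_n(\alpha_n+h_n^2)\big).$$
*Then there are a firmly nonexpansive mapping $J$ with $J0=0$, orthogonal vectors $e_n$ with $\|e_n\|=\nu_n$, and a sequence satisfying*
$$x_{n+1}=(1-\alpha_n)Jx_n+e_n,\qquad\|x_n\|\ge\rho_n.$$

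*Proof.* Fix an even function $\phi\in C^2(\mathbb R)$ that is supported in $[-1,1]$, is nonincreasing on $[0,\infty)$, and has $\|\phi\|_{L^2}=1$. Put $v(s)=\phi(\cdot-s)$. The inner product $\langle v(s),v(s')\rangle$ is a nonincreasing function of $|s-s'|$, as one sees by writing $\phi$ as a mixture of indicators of symmetric intervals.

Let $s_1=0$, $s_{n+1}=s_n+h_n$ and $s_n'=s_n+2h_n$. Since
$$|s'_{n+1}-s'_n|=|2h_{n+1}-h_n|\le h_n,$$
we have $|s_n'-s_m'|\le|s_n-s_m|$ for all $m,n$. The formula $T(\rho v(s_n))=\rho v(s_n')$, for $\rho\ge0$, therefore defines a nonexpansive mapping on a union of rays. Extend it to $L^2(\mathbb R)$ by Kirszbraun's theorem, and put $J_0=(\mathrm{Id}+T)/2$.

Taylor's formula gives
$$\|J_0(\rho v(s_n))-\rho v(s_{n+1})\|\le\tfrac12\rho h_n^2\|\phi''\|_{L^2}.$$
The function
$$g_n=\rho_{n+1}v(s_{n+1})-(1-\alpha_n)J_0(\rho_nv(s_n))$$
is supported in $[s_n-1,s_n+3]$. With $c_*=\sqrt5\max\{1,\|\phi''\|_{L^2}/2\}$, it satisfies $5\|g_n\|^2\le h_n\nu_n^2$.

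For each real $x$, the numbers $h_n$ with $x\in[s_n-1,s_n+3]$ add up to at most $5$. Pointwise Cauchy-Schwarz thus gives, for finitely supported $\{t_n\}$,
$$\Big\|\sum t_ng_n\Big\|^2\le5\sum\frac{t_n^2\|g_n\|^2}{h_n}\le\sum t_n^2\nu_n^2.$$
So there is a linear contraction $V:\ell^2\to L^2(\mathbb R)$ with $\nu_nV\mathbf 1_n=g_n$.

On $L^2(\mathbb R)\oplus\ell^2$, define
$$J(x,y)=(J_0x,0),\qquad e_n=\nu_n\big(V\mathbf 1_n,(\mathrm{Id}-V^*V)^{1/2}\mathbf 1_n\big).$$
Then $J$ is firmly nonexpansive, and the $e_n$ are orthogonal with norms $\nu_n$. If $x_1=(\rho_1v(0),0)$, the first component of $x_n$ is $\rho_nv(s_n)$ for every $n$. □

**Theorem 5.2.** *Let $\{\alpha_n\}\subset(0,1)$ be nonincreasing, with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Let $\omega_n>0$.*

*(i) If $\omega_n=o(\alpha_n^{-1/4})$, there are a firmly nonexpansive mapping $J$ with $J0=0$, a point $x_1$, and orthogonal vectors $w_n$ such that $\sum\omega_n\alpha_nw_n$ converges unconditionally, while*
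$$x_{n+1}=\alpha_nw_n+(1-\alpha_n)Jx_n$$
*is unbounded.*

*(ii) If $\omega_n=o(\log(3/\alpha_n))$, the same holds with $J$ the projection onto a closed convex cone.*

*In particular, unconditional convergence cannot replace absolute convergence in (1.2), even under (H2).*

*Proof.* We construct orthogonal errors $e_n=\alpha_nw_n$ with $\sum\omega_n^2\|e_n\|^2<\infty$.

(i) Choose disjoint intervals $I_i$ such that $2\le\sum_{I_i}\alpha_n\le3$ and $\omega_n\alpha_n^{1/4}\le2^{-i}$ on $I_i$. For $n\in I_i$, put
$$\tau_n=\sum_{k\in I_i,\,k<n}\alpha_k,\qquad\rho_n=i\max\{0,1-|\tau_n-1|\},\qquad\nu_n=3c_*\,i\,\alpha_n^{3/4}.$$
Put $\rho_n=\nu_n=0$ elsewhere.

On $I_i$ we have $\rho_n\le i$ and $|\rho_{n+1}-\rho_n|\le i\alpha_n$. Outside these intervals, $\rho_{n+1}=\rho_n=0$. Hence Lemma 5.1 applies with $h_n=\alpha_n^{1/2}$. The resulting sequence is unbounded, because $\max_{I_i}\rho_n\ge i/2$. Moreover,
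$$\sum\omega_n^2\nu_n^2\le27c_*^2\sum_ii^24^{-i}<\infty.$$

(ii) Since $\sum\alpha_n=\infty$, the interval $\{n:2^{-j-1}<\alpha_n\le2^{-j}\}$ has at least $2^{j/2}$ elements for infinitely many $j$. Take $\lceil2^{j/2}\rceil$ consecutive elements for a sufficiently sparse sequence of such $j$. This gives disjoint intervals $I_i$ with $N_i\to\infty$ elements, such that
$$\sum_{I_i}\alpha_n\le\frac12,\qquad\omega_n\le4^{-i}\log N_i\ \text{ on }I_i.$$

Let $H$ be the Hilbert sum of copies of $\ell^2(\mathbb Z)$, with bases $\{e_k^{(i)}\}$. Let $J$ project onto $C_0$ in each copy, and let $x_1=0$. If $n$ is the $k$-th element of $I_i$, put
$$e_n=\rho_i\Pi_ne_k^{(i)},\qquad\rho_i=\frac{2^i}{\sqrt{N_i}\log N_i},\qquad\Pi_n=\prod_{l\in I_i,\,l\le n}(1-\alpha_l)\ge\frac12.$$
Put $e_n=0$ elsewhere. Then $\sum\omega_n^2\|e_n\|^2\le\sum4^{-i}<\infty$.

Projection onto a cone is positively homogeneous. By induction on $k$, the $i$-th component of $Jx_{n+1}$ is therefore $\rho_i\Pi_n\xi_k$. At the last index of $I_i$, Theorem 4.2 gives
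$$\|x_{n+1}\|\ge\tfrac12\rho_i\|\xi_{N_i}\|\to\infty.\qquad\square$$

We finish with the analogue of Tandori's theorem.

**Theorem 5.3.** *Let $H$ be infinite-dimensional and separable, and let $\{\nu_n\}$ be positive and nonincreasing. Consider all sequences $x_{n+1}=Jx_n+e_n$, where $F(J)\ne\varnothing$ and the $e_n$ are orthogonal with $\|e_n\|=\nu_n$.*

*(i) All such sequences with $J$ a proximal mapping converge weakly to a point of $F(J)$ if and only if $\sum\nu_n^2\log^2n<\infty$.*

*(ii) All such sequences with $J$ firmly nonexpansive converge weakly to a point of $F(J)$ if and only if $\sum\nu_n^{4/3}<\infty$.*

*When the respective series diverges, some such sequence is unbounded. In (i), this happens with $J$ the projection onto a cone.*

*Proof.* Sufficiency follows from Remark 2.3(3), Lemma 2.4 and Theorem 3.4. Take $\omega_n=\log(n+1)$ in (i) and $\omega_n=\nu_n^{-1/3}$ in (ii).

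For necessity in (i), take the Hilbert sum of copies of $\ell^2(\mathbb Z)$, indexed by $j\ge0$, and one further summand with orthonormal basis $\{g_n\}$. Let $J$ project onto $C_0$ in each copy and vanish on the further summand. If $n$ is the $k$-th element of $[2^j,2^{j+1})$, put
$$e_n=\nu_{2^{j+1}}e_k^{(j)}+(\nu_n^2-\nu_{2^{j+1}}^2)^{1/2}g_n.$$
These vectors are orthogonal and have norms $\nu_n$. Start at $x_1=0$. For $n>2^{j+1}$, the $j$-th component of $x_n$ equals $\nu_{2^{j+1}}\xi_{2^j}$. By Theorem 4.2,
$$\liminf_n\|x_n\|^2\ge c^{-1}\sum_j2^jj^2\nu_{2^{j+1}}^2.$$
By monotonicity, this series diverges whenever $\sum\nu_n^2\log^2n$ does.

For necessity in (ii), define
$$\rho_1=\frac{\nu_1}{2c_*},\qquad h_n=\Big(\frac{\nu_n}{2c_*\rho_n}\Big)^{2/3},\qquad\rho_{n+1}=\rho_n(1+h_n^2).$$
Then $h_n\in(0,1]$ is nonincreasing, and Lemma 5.1 applies with $\alpha_n\equiv0$. If $\{\rho_n\}$ were bounded, $\sum\nu_n^{4/3}=\infty$ would give $\sum h_n^2=\infty$, and this forces $\rho_n\to\infty$. Hence $\{\rho_n\}$ is unbounded, and so is $\{x_n\}$. □
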